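# GLOBAL CONVERGENCE AND LIMIT CYCLES IN STOCHASTIC APPROXIMATION WITH AVERAGED JACOBIAN ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Newton-type stochastic approximation (SA) multiplies each noisy function value by the inverse of a weighted average of past Jacobian estimates. In root-finding, its convergence is often proved by assuming that the resulting direction points toward the root. We determine when this assumption can be dropped. We consider strongly monotone Lipschitz functions on $\mathbb R^q$ whose second derivatives decay like $1/\|z\|$. The step sizes and averaging weights obey the usual summability conditions, and their ratio tends monotonically to $c\in[0,\infty]$. Under second-moment conditions on the noise, the iteration converges almost surely on every such problem if and only if $q=1$, or $c=0$, or $q=2$ and $c=\infty$. In each remaining case there is a smooth problem on which it stays near a limit cycle with positive probability. For large condition numbers, we also find the order of the largest Jacobian asymmetry that the iteration tolerates.

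## 1 INTRODUCTION

We consider the problem of finding the zero $z^*$ of a function $h:\mathbb R^q\to\mathbb R^q$ that is observed with noise. The Newton form of the iteration of Robbins and Monro (1951) is

$$Z_n=Z_{n-1}-\gamma_nA_{n-1}^{-1}\tilde h_n,\qquad A_n=(1-\beta_n)A_{n-1}+\beta_n\tilde H_n, \tag{1}$$

where $\tilde h_n$ and $\tilde H_n$ estimate $h$ and its Jacobian at $Z_{n-1}$. Individual Jacobian estimates are noisy, and so they are averaged. The customary choice is the running mean $\beta_n=1/n$ (Venter 1967; Spall 2000). The step size is traditionally of order $1/n$. One may instead take the longer steps $n^{-\alpha}$, $\alpha<1$, and average the iterates (Polyak and Juditsky 1992).

Hashemi and Pasupathy (2012) studied the joint use of estimated Jacobians and iterate averaging in root-finding. Following Spall (2000), they assume that the preconditioned direction always has a positive inner product with the error $z-z^*$. This is a condition on the random matrices that the algorithm itself produces, and it is not implied by the usual conditions on $h$. Suppose, for instance, that $h$ is strongly monotone and Lipschitz, so that plain SA converges from every starting point. The matrix $A_n$ is built from Jacobians at points that the iteration has already left, and it can turn the search away from the root.

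Two situations are understood. When $h$ is the gradient of a convex function, every symmetric positive definite $A_n$ gives a descent direction. This underlies the theory of stochastic Newton methods in optimization (Boyer and Godichon-Baggioni 2023; Leluc and Portier 2023; Wang, Ye, and Na 2026). When $\gamma_n/\beta_n\to0$, the matrix $A_n$ tracks the current Jacobian and the iterates follow the Newton flow. This is the "Zap" principle of Devraj and Meyn (2017) and Chen et al. (2020). To our knowledge, global convergence for nonsymmetric Jacobians has not been settled outside the second situation, and that situation excludes the running mean with either of the usual step sizes. We therefore ask three questions.

Q.1 For which gain sequences does (1) converge on every strongly monotone problem?

Q.2 When it does not, how far from a gradient can $h$ be before convergence is lost?

Q.3 Are the gain sequences that guarantee convergence compatible with iterate averaging?

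We answer these under conditions C.1–C.4 below. They require $h$ to be strongly monotone and Lipschitz, with second derivatives that decay like $1/\|z\|$, and they require $\gamma_n/\beta_n$ to tend monotonically to a limit $c$. Let $\mu$ be the monotonicity constant. Suppose that the Jacobian has norm at most $\kappa\mu$ and that its antisymmetric part has norm at most $\delta\mu$. Let $\delta^*$ be the supremum of those $\delta$ for which (1) converges almost surely for every such function, noise and starting point. Theorems 1 and 2 give the following values of $\delta^*$, where orders refer to $\kappa\to\infty$ with $c$ fixed.

| | $c=0$ | $0<c<\infty$ | $c=\infty$ |
|---|---|---|---|
| $q=1$ | $\infty$ | $\infty$ | $\infty$ |
| $q=2$ | $\infty$ | order $\kappa^{-1/2}$ | $\infty$ |
| $q\ge3$ | $\infty$ | order $\kappa^{-1/2}$ | order $1$ |

The first row and column follow from the known ideas just described. The other four entries are our main contribution.

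The classical method, with $\gamma_n=\beta_n=1/n$, belongs to the middle column. It can cycle in the plane, even when $\delta$ is arbitrarily small. The running mean with longer steps belongs to the last column. The longer steps restore convergence in the plane, and in every dimension they make the tolerated asymmetry independent of the condition number. From dimension three onward, however, this method can also cycle, and its averaged iterates can be inconsistent.

As for Q.3, take $\gamma_n\propto n^{-\alpha}$ and $\beta_n=n^{-\beta}$. A guarantee in all dimensions requires $\beta<\alpha$. This is disjoint from the range $\beta>(1+\alpha)/2$ in which An and Huo (2026) prove the averaging central limit theorem for general preconditioners. Theorem 3 shows, under additional moment and rate conditions, that the limit theorem for (1) holds nonetheless.

Section 2.1 lists the assumptions. Sections 2.2, 2.3 and 2.4 treat convergence, cycling and weak convergence, respectively. Section 3 concludes.

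## 2 MAIN RESULTS

We study (1) from an arbitrary deterministic pair $(Z_0,A_0)$, with

$$\tilde h_n=h(Z_{n-1})+\varepsilon_n,\qquad \tilde H_n=J(Z_{n-1})+\xi_n,\qquad Y_n=\frac1{n+1}\sum_{k=0}^nZ_k,$$

where $J$ is the Jacobian of $h$. If $A_{n-1}$ is singular, the identity is used in place of its inverse.

### 2.1 Assumptions and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The symmetric and antisymmetric parts of a matrix $B$ are $B^s$ and $B^a$. The noise is adapted to a filtration $\{\mathcal F_n\}$, and $\mathbb E_n$ denotes expectation given $\mathcal F_n$. The positive constants $C$ and $\rho$ may change from line to line.

**C.1** The function $h$ is continuously differentiable, and for some $\mu>0$ and all $z,v$,
$$v^TJ(z)v\ge\mu\|v\|^2,\qquad \|J(z)\|\le\kappa\mu,\qquad \|J^a(z)\|\le\delta\mu .$$

**C.2** For some $M$ and all $z,z'$, $\ \|J(z')-J(z)\|\le M\|z'-z\|/(1+\|z\|)$.

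**C.3** We have $\mathbb E_{n-1}\varepsilon_n=0$ and $\mathbb E_{n-1}\|\varepsilon_n\|^2\le M(1+\|Z_{n-1}\|^2)$. Also $\|\mathbb E_{n-1}\xi_n\|\le b_n$ and $\mathbb E_{n-1}\|\xi_n\|^2\le v_n$, for deterministic sequences with $b_n\to0$ and $\sum\beta_n^2v_n<\infty$.

**C.4** The gains $\gamma_n>0$ and $\beta_n\in(0,1]$ are deterministic, with $\sum\gamma_n=\sum\beta_n=\infty$ and $\sum(\gamma_n^2+\beta_n^2)<\infty$. The ratio $\gamma_n/\beta_n$ is monotone, with limit $c\in[0,\infty]$.

Under C.1 there is exactly one root $z^*$, and we put $H=J(z^*)$. The third inequality in C.1 is no restriction, since $\delta=\kappa$ is always allowed. Given C.1, condition C.2 holds if the second derivatives of $h$ are $O(1/(1+\|z\|))$. We show at the end of Section 2.3 that this decay cannot simply be omitted. Condition C.3 covers unbiased Jacobian estimates of bounded variance. When the simulation variance is bounded, it also covers simultaneous perturbation estimates with spacing $d_n\to0$, provided $\sum\beta_n^2/d_n^2<\infty$.

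We use three standard facts.

**F.1** (Robbins and Siegmund 1971.) Let $V_n\ge0$ be adapted, with $\mathbb E_{n-1}V_n<\infty$, and let $s_n,d_n\ge0$ be $\mathcal F_{n-1}$-measurable. Consider the event that $\sum s_n<\infty$ and that $\mathbb E_{n-1}V_n\le V_{n-1}+s_n-d_n$ for all large $n$. Almost surely on this event, $V_n$ converges and $\sum d_n<\infty$.

**F.2** A series of martingale differences converges almost surely on the event that their conditional variances are summable.

**F.3** If $x_n\le(1-\beta_n)x_{n-1}+o(\beta_n)+e_n$ and $\sum e_n$ converges, then $\limsup x_n\le0$. (Adding $\sum_{k>n}e_k$ to $x_n$ reduces this to the case $e_n=0$.)

### 2.2 Global Convergence of the Iterates

In this section we establish all the lower bounds on $\delta^*$.

**Theorem 1** Let C.1–C.4 hold. Then $Z_n\to z^*$ and $A_n\to H$ almost surely in each of the following cases:

(i) $\delta(\sqrt\kappa+\delta)<1$, which covers $q=1$ and $\delta\le1/(2\sqrt\kappa)$;

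(ii) $c=\infty$ and $\delta<1$;

(iii) $c=0$;

(iv) $c=\infty$ and $q=2$.

*Preliminaries.* Take $z^*=0$. Let $\mathcal K$ be the closed convex hull of the matrices $J(z)$. Its members satisfy the three bounds in C.1. Define $B_n\in\mathcal K$ by
$$B_0=H,\qquad B_n=(1-\beta_n)B_{n-1}+\beta_nJ(Z_{n-1}).$$
Then $A_n-B_n=(1-\beta_n)(A_{n-1}-B_{n-1})+\beta_n\xi_n$. Applying F.2 and F.3 to each entry and its negative gives $A_n-B_n\to0$ almost surely. Hence $A_n^{-1}-B_n^{-1}\to0$, and $Z_n\to0$ implies $A_n\to H$.

Define $g(z)=\int_0^1z^Th(tz)\,dt$. Then
$$\nabla g(z)=h(z)-2\int_0^1tJ^a(tz)z\,dt,\qquad\text{so}\qquad\|\nabla g(z)-h(z)\|\le\delta\mu\|z\|. \tag{2}$$
In the four cases we use, respectively,
$$V(z,B)=g(z),\qquad g(z)+\tfrac12z^TBz,\qquad\|h(z)\|^2,\qquad h(z)^T(B^s)^{-1}h(z).$$
Uniformly in $B\in\mathcal K$, each function lies between two positive multiples of $\|z\|^2$. Each has a Lipschitz gradient in $z$, because C.2 gives $\|J(z')-J(z)\|\,\|z\|\le M\|z'-z\|$.

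The second and fourth functions change by at most $C\beta_n\|z\|^2$ when $B_{n-1}$ is replaced by $B_n$, and in those two cases $\beta_n=o(\gamma_n)$. Write $V_n=V(Z_n,B_n)$, $z=Z_{n-1}$, $B=B_{n-1}$ and $y=B^{-1}h(z)$. Taylor's formula and C.3 give, almost surely,
$$\mathbb E_{n-1}V_n\le V_{n-1}-\gamma_n\nabla_zV(z,B)^Ty+o(\gamma_n)\|z\|^2+O(\gamma_n^2). \tag{3}$$
Suppose that $\nabla_zV^Ty\ge\rho\|z\|^2$ for all large $n$. By F.1, $V_n$ then converges and $\sum\gamma_n\|Z_{n-1}\|^2<\infty$, so $Z_n\to0$. We verify this inequality in the first three cases.

*Proof of (i).* Put $Q=y^TBy$. Then $\|y\|\le\sqrt{Q/\mu}$ and
$$\mu\|z\|\le\|By\|\le(\sqrt\kappa+\delta)\sqrt{\mu Q}.$$
By (2), $\nabla g^Ty\ge Q-\delta\mu\|z\|\|y\|\ge[1-\delta(\sqrt\kappa+\delta)]Q\ge\rho\|z\|^2$.

*Proof of (ii).* Since $z^TB^sy=z^Th(z)-z^TB^ay$, we have
$$(\nabla g+B^sz)^Ty\ge\mu\left(\|y\|^2+\|z\|^2-2\delta\|z\|\|y\|\right)\ge\mu(1-\delta^2)\|z\|^2 .$$

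*Proof of (iii).* Let $x_n=\|B_n-J(Z_n)\|$ and $j_n=\|J(Z_n)-J(Z_{n-1})\|$, so that $x_n\le(1-\beta_n)x_{n-1}+j_n$. By C.2 and C.3, $\mathbb E_{n-1}j_n^2=O(\gamma_n^2)$. Thus $\mathbb E_{n-1}j_n=o(\beta_n)$, and $\sum(j_n-\mathbb E_{n-1}j_n)$ converges by F.2. Now F.3 gives $x_n\to0$, and
$$\nabla_zV^Ty=2h^TJB^{-1}h=(2+o(1))\|h\|^2 .$$

In case (iv), $V_n$ need not decrease in the mean. We show instead that the iteration keeps returning to states from which it is captured by the root. Two lemmas are needed. Put $\theta=(\kappa^2-1)/(\kappa^2+1)<1$ and
$$\lambda(B,J)=\tfrac12\operatorname{tr}(B^{-1}J)-\tfrac\theta2\operatorname{tr}\big((B^s)^{-1}J\big).$$

**Lemma 1** Let $q=2$, $B,J\in\mathcal K$ and $S=B^s$. Then $w^TS^{-1}JB^{-1}w\ge\lambda(B,J)\,w^TS^{-1}w$ for all $w$.

*Proof.* Replace $B$, $J$ and $w$ by $S^{-1/2}BS^{-1/2}$, $S^{-1/2}JS^{-1/2}$ and $S^{-1/2}w$. Neither side changes. Now $S=I$, and the eigenvalues of $J^s$ lie in $[1/\kappa,\kappa]$. With $R$ the rotation through a right angle,
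$$B=I+kR,\qquad J=sI+k'R+T,$$
where $s=\frac12\operatorname{tr}J$, and $T$ is symmetric with zero trace and $\|T\|\le\theta s$.

The matrix $(sI+k'R)B^{-1}$ is a linear combination of $I$ and $R$, so its quadratic form is half its trace times $\|w\|^2$. That trace equals $\operatorname{tr}(JB^{-1})$, because $\operatorname{tr}(TB^{-1})=0$. Finally, $\|TB^{-1}\|\le\theta s$. ∎

**Lemma 2** Let C.1–C.4 hold. Almost surely, if $(Z_n,B_n)$ has a limit point $(0,B_*)$ such that all eigenvalues of $B_*^{-1}H$ have positive real part, then $Z_n\to0$.

*Proof.* By F.2, the tails
$$t_n=\sum_{k>n}\gamma_kA_{k-1}^{-1}\varepsilon_k1\{\|Z_{k-1}\|\le1\}$$
exist and tend to zero almost surely. Fix a path on which this holds and $A_n-B_n\to0$.

Lyapunov's theorem gives an inner product $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$, such that $\langle v,H^{-1}B_*v\rangle>0$ for $v\ne0$. The matrices with this positivity property include $I$, and they are closed under convex combinations and inversion. Hence $\langle v,B^{-1}Hv\rangle>0$ for all $B$ on the segment $\mathcal S$ from $B_*$ to $H$.

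By compactness, there are $d,r>0$ such that $\operatorname{dist}(B,\mathcal S)\le d$ and $|z|\le r$ imply
$$\langle z,B^{-1}h(z)\rangle\ge\rho|z|^2,\qquad\|J(z)-H\|\le d,\qquad\|z\|\le1 .$$
Suppose that $(Z_{n-1},B_{n-1})$ lies in this region. Then $\operatorname{dist}(B_n,\mathcal S)\le d$ by convexity. Also $X_n=Z_n-t_n$ satisfies $X_n=X_{n-1}-\gamma_nA_{n-1}^{-1}h(Z_{n-1})$. For large $n$ this gives
$$|X_n|^2\le(1-2\rho\gamma_n)|X_{n-1}|^2+C\gamma_n\left(\gamma_n+|t_{n-1}|+\|A_{n-1}-B_{n-1}\|\right).$$
The last term is $o(\gamma_n)$. Choose a sufficiently large $m$ with $|X_m|\le r/2$ and $\|B_m-B_*\|\le d$. By induction, $|X_n|\le r/2$ and the pair stays in the region for all $n\ge m$. The same inequality then gives $X_n\to0$. ∎

*Proof of (iv).* Let $\lambda_n=\lambda(B_{n-1},J(Z_{n-1}))$, which is a bounded sequence. By (3) and Lemma 1,
$$\mathbb E_{n-1}V_n\le(1-2\gamma_n\lambda_n)V_{n-1}+o(\gamma_n)(1+V_{n-1}). \tag{4}$$
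To control the sign of $\lambda_n$ we use a log-determinant potential, a device familiar from quasi-Newton theory (Byrd and Nocedal 1989). Let
$$\Phi(B)=\tfrac12\log\det B-\tfrac\theta2\log\det B^s .$$
This function is smooth near $\mathcal K$, and its derivative in the direction $J-B$ is $\lambda(B,J)-(1-\theta)$. Hence
$$\Phi(B_n)=\Phi(B_{n-1})+\beta_n\big(\lambda_n-(1-\theta)\big)+O(\beta_n^2). \tag{5}$$

Fix $\eta>0$ and define
$$U_n=\frac{\beta_n}{2\gamma_n}\log\Big(1+\frac{V_n}\eta\Big)+\Phi(B_n)-\min_{\mathcal K}\Phi\ \ge0 .$$
The ratio $\beta_n/\gamma_n$ is nonincreasing and the logarithm is concave. Therefore (4) and (5) give
$$\mathbb E_{n-1}U_n\le U_{n-1}+\beta_n\Big[\frac{\eta\lambda_n}{\eta+V_{n-1}}-(1-\theta)+o(1)\Big].$$
On the event that the fraction is eventually at most $(1-\theta)/2$, F.1 would give $\sum\beta_n<\infty$. That event is therefore null. So, for infinitely many $n$, both $\lambda_n>(1-\theta)/2$ and $V_{n-1}\le C\eta$, where $C$ does not depend on $\eta$.

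Taking $\eta=1,1/2,1/3,\ldots$ produces a limit point $(0,B_*)$ with $\lambda(B_*,H)>0$. By Lemma 1, the eigenvalues of $HB_*^{-1}$ have positive real part. They are also the eigenvalues of $B_*^{-1}H$, and Lemma 2 completes the proof. ∎

### 2.3 Cycling of the Iterates

We now show that convergence can fail in the three remaining entries of the table. Call a compact set $\mathcal O$ of pairs $(z,A)$ a *trap* if it has the following property. For each neighborhood $\mathcal U$ of $\mathcal O$, there are a neighborhood $\mathcal U'$ and numbers $p_m\to1$ such that
$$\mathbb P\big((Z_n,A_n)\in\mathcal U\text{ for all }n\ge m\mid\mathcal F_m\big)\ge p_m\quad\text{on }\{(Z_m,A_m)\in\mathcal U'\}.$$

**Theorem 2** Let C.4 hold. In each case below there is a $C^\infty$ function $h$ that satisfies C.1 and C.2 and is linear outside a bounded set. For this $h$, a closed curve of pairs $(z,A)$ with $z\ne z^*$ is a trap under every noise satisfying C.3.

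(i) $q\ge2$ and $0<c<\infty$. Here $\kappa$ is any number above a threshold depending on $c$, and $\delta=6(1+2c)/\sqrt{c\kappa}$.

(ii) $q\ge3$ and $c=\infty$. Here $\kappa$ and $\delta$ are absolute constants.

If the entries of all the $\varepsilon_n$ and $\xi_n$ are independent standard normal variables, then from every starting pair $\liminf\|Z_n-z^*\|>0$ with positive probability. If also $\gamma_n=\gamma n^{-\alpha}$ with $\alpha<1$, the same holds for $Y_n$.

The proof uses two lemmas. The first allows us to prescribe the Jacobian along a curve. The second is a version of the principle that SA is captured by attractors of its mean dynamics (Benaïm 1999). Write $f(z,A)=-A^{-1}h(z)$.

**Lemma 3** Let $\mathcal C$ be a point or a smooth simple closed curve. Let $h_0$ be smooth on $\mathbb R^q$, let $h_1$ be smooth near $\mathcal C$, and suppose that they agree on $\mathcal C$. For each $\eta>0$ there is a smooth $h$ that equals $h_1$ near $\mathcal C$ and equals $h_0$ at distances greater than $\eta$ from $\mathcal C$. Moreover, every Jacobian of $h$ is within $\eta$ of the convex hull of
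$$\{Dh_0(z):z\in\mathbb R^q\}\cup\{Dh_1(z):z\in\mathcal C\}.$$

*Proof.* Let $d(z)$ be the distance to $\mathcal C$. Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$. For small $r>0$ put
$$\chi=\phi(\log d/\log r),\qquad h=h_0+\chi(h_1-h_0).$$
Then $\chi=1$ where $d\le r^2$ and $\chi=0$ where $d\ge r$. Since $\|h_1-h_0\|\le Cd$ and $\|\nabla\chi\|\le C/(d|\log r|)$, we have
$$Dh=(1-\chi)Dh_0+\chi Dh_1+O(1/|\log r|).$$
Take $r$ sufficiently small. ∎

**Lemma 4** Let C.3 and C.4 hold, and let $\mathcal O$ be a compact set of pairs with $A$ invertible. For large $n$, let $u_n\ge0$ be smooth functions on a fixed neighborhood of $\mathcal O$, with uniformly bounded first and second derivatives. Suppose that $\sum\sup|u_n-u_{n-1}|<\infty$ and that $u=\lim u_n$ vanishes exactly on $\mathcal O$. If
$$\gamma_nD_zu_n\,f+\beta_nD_Au_n\,(J(z)-A)\le-\beta_n\big(\rho u_n-o(1)\big) \tag{6}$$
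uniformly near $\mathcal O$, then $\mathcal O$ is a trap.

*Proof.* We may take $\mathcal U$ small and compact. Choose $\eta>0$ with $u>3\eta$ on its boundary. With $\phi$ as above, let $\Theta_n=\phi(u_n/\eta)$ on $\mathcal U$ and $\Theta_n=1$ elsewhere. For large $n$ these functions are smooth, with uniformly bounded second derivatives.

Suppose that $(Z_{n-1},A_{n-1})\in\mathcal U$, and expand $\Theta_n$ about this point. The derivative of $\Theta_n$ vanishes unless $u_n\ge\eta$. So by (6) and $b_n\to0$, the first-order term has nonpositive conditional mean for large $n$. Hence
$$\mathbb E_{n-1}\Theta_n(Z_n,A_n)\le\Theta_{n-1}(Z_{n-1},A_{n-1})+s_n,$$
where $s_n=C(\gamma_n^2+\beta_n^2(1+v_n)+\sup|u_n-u_{n-1}|)$ is summable.

For large $m$, $\Theta_m$ vanishes on $\mathcal U'=\mathcal U\cap\{u<\eta/2\}$. At the first exit from $\mathcal U$, the value of $\Theta_n$ is $1$. Optional stopping bounds the probability of an exit by $\sum_{n>m}s_n$. ∎

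*Proof of Theorem 2(i).* Let $q=2$ and identify the plane with $\mathbb C$. The mean dynamics of (1) are
$$A\dot z=-c\,h(z),\qquad\dot A=J(z)-A. \tag{7}$$

*Step 1: a periodic solution.* For small $\omega>0$ set
$$\sigma=1+2i\omega,\qquad g_0=\frac{2\omega^2}{c+i\omega},\qquad a_0=g_0+\sigma=1+\frac{2ic\omega}{c+i\omega},$$
and let $h_1(z)=(g_0+2\sigma\log|z|)z$. Write $z=e^{x+i\vartheta}$ and $Av=av+be^{2i\vartheta}\bar v$, with $a,b\in\mathbb C$. The Jacobian of $h_1$ is
$$v\mapsto(a_0+2\sigma x)v+\sigma e^{2i\vartheta}\bar v .$$
So (7), with $h=h_1$, becomes
$$(a+b)\dot x+i(a-b)\dot\vartheta=-c(g_0+2\sigma x),\qquad\dot a=a_0+2\sigma x-a,\qquad\dot b=\sigma-(1+2i\dot\vartheta)b .$$
When $\det A=|a|^2-|b|^2\neq0$, the first equation determines $\dot x$ and $\dot\vartheta$. We obtain an autonomous system in the five real variables $(x,a,b)$. Since $|a_0|>1$, it has the equilibrium $(0,a_0,1)$, at which $\dot\vartheta=\omega$. This equilibrium is a periodic orbit $\mathcal O$ of (7).

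*Step 2: stability.* Denote the perturbations of $x,a,b,\dot\vartheta$ by $x,\hat a,\hat b,\nu$. The linearized equations are
$$(a_0+1)\dot x+i(a_0-1)\nu+i\omega(\hat a-\hat b)+2c\sigma x=0,\qquad\dot{\hat a}=2\sigma x-\hat a,\qquad\dot{\hat b}=-\sigma\hat b-2i\nu .$$
Replace $d/dt$ by a real number $s>0$ and eliminate $\hat a$ and $\hat b$. What remains is $Px-\omega Q\nu=0$, where
$$P=\frac{a_0+1}2s+c\sigma+\frac{i\omega\sigma}{s+1}=s+c+i\omega\Big(s+2c+\frac1{s+1}\Big)+O(\omega^2),$$
$$Q=\frac c{c+i\omega}+\frac1{s+\sigma}=\frac{s+2}{s+1}-i\omega\Big(\frac1c+\frac2{(s+1)^2}\Big)+O(\omega^2).$$
The unknowns $x$ and $\nu$ are real. By the Schur complement formula, the characteristic polynomial of the linearization is therefore a nonzero constant multiple of
$$c\,\omega^{-1}(s+1)^2|s+\sigma|^2\operatorname{Im}(P\bar Q).$$
As $\omega\to0$, this quintic converges for each $s>0$, and hence coefficientwise, to
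$$(s+1)^2\Big[(c+1)s^3+2(c+1)^2s^2+(c+1)(6c+1)s+3c(2c+1)\Big].$$
The cubic has positive coefficients, and $2(c+1)^2(6c+1)>3c(2c+1)$. By the Routh–Hurwitz criterion, all five roots of the limit have negative real part. The same is then true for small $\omega$. A quadratic Lyapunov function $u$ of $(x,a-a_0,b-1)$ thus satisfies $\dot u\le-\rho u$ near $\mathcal O$.

*Step 3: extension to the plane.* Multiplying $h$ and $A$ on the left by $1/a_0$ leaves (7) unchanged, so we may use $h_1/a_0$. On the unit circle, its Jacobian is symmetric, with eigenvalues $1\pm|\sigma/a_0|$. Since
$$|a_0|^2-|\sigma|^2=\frac{4\omega^2(c-\omega^2)}{c^2+\omega^2},$$
the smaller eigenvalue is $(2+o(1))\omega^2/c$ and the larger is below $2$.

On the circle, $h_1/a_0$ agrees with the linear map
$$h_0(z)=\frac{g_0}{a_0}z=\frac{2\omega^2}{c+i(1+2c)\omega}\,z .$$
The coefficient has real part $(2+o(1))\omega^2/c$, and its imaginary part has modulus at most $2(1+2c)\omega^3/c^2$. Lemma 3 now gives a function $h$ that satisfies C.1, with room to spare, for
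$$\mu=\omega^2/c,\qquad\kappa\mu=3,\qquad\delta=3(1+2c)\omega/c .$$
Given a large $\kappa$, we take $\omega=\sqrt{3c/\kappa}$. The resulting $\delta$ is below the stated value. Since $\gamma_n=(c+o(1))\beta_n$, (6) holds with $u_n=u$.

For $q>2$, use $(z,z')\mapsto(h(z),z')$. Let $G$ collect the deviations of the three new blocks of $A$ from $0$, $0$ and $I$. Along (7), $\dot G=-G$ and $\dot z'=-cz'+O(\|G\|)$, and the old equations change by $O(\|G\|)$. Hence $u+\|z'\|^2+C\|G\|_F^2$ satisfies (6) when $C$ is large.

*Proof of Theorem 2(ii).* Here $A_n$ moves slowly relative to $Z_n$. We construct $h$ and a matrix $A_*$ with two properties.

(a) The flow $\dot z=f(z,A_*)$ has a periodic orbit $\mathcal C$ whose nontrivial Floquet multipliers lie inside the unit circle.

(b) For $A$ near $A_*$, let $\mathcal C_A$ be the continuation of this orbit, and let $\bar J(A)$ be the time average of $J$ over it. Then $\bar J(A_*)=A_*$, and $D\bar J(A_*)$ has spectral radius less than one.

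*Step 1: the function.* Let $q=3$. Write $[v]$ for the matrix of $x\mapsto v\times x$, and $\langle\cdot\rangle$ for the average over $t\in[0,2\pi]$. Let $\mathcal C$ be the curve
$$p(t)=(\cos t,\ \sin t,\ \tfrac12\sin2t),\qquad\text{for which}\quad\langle p'p'^T\rangle=\tfrac12I .$$
Choose a smooth, compactly supported $F$ with $\partial_3F\le1/2$ that equals $z_1z_2+z_1^2-z_2^2$ on $\|z\|\le2$. A cutoff that varies slowly in $z_3$ achieves this. For a sufficiently large constant $k$, the map
$$w(z)=\big(kz_1+z_2,\ kz_2-z_1,\ z_3-F(z)\big)$$
is strongly monotone. Put
$$A_*=I+k[e_3],\qquad S_0(t)=\|p'\|^2I-p'p'^T,\qquad J_0(t)=S_0(t)+2k\cos(2t)\,[p'],\qquad W=\langle Dw(p)\rangle .$$
Direct calculation gives
$$w(p)=-A_*p',\qquad\langle S_0\rangle=I,\qquad\langle J_0\rangle=A_*,\qquad S_0p'=J_0p'=J_0^Tp'=0 .$$

Let $t=t(z)$ be the polar angle of $(z_1,z_2)$. Near $\mathcal C$, define
$$h_1(z)=\omega w(z)+\big(J_0(t)-\omega WS_0(t)\big)(z-p(t)).$$
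On $\mathcal C$ we have
$$h_1=\omega w,\qquad Dh_1=J_0+\omega(Dw-WS_0). \tag{8}$$
The quadratic form of $J_0$ is nonnegative and vanishes only along $p'$. In that direction, the form of $Dw-WS_0$ is positive. By compactness, $(Dh_1)^s$ is positive definite on $\mathcal C$ for all small $\omega>0$. Lemma 3 with $h_0=\omega w$ gives a function $h$ satisfying C.1 and C.2.

Properties (a) and (b) are local, so we may check them for $h_1$. By (8), $p(\omega t)$ solves $\dot z=-A_*^{-1}h_1(z)$, and the average of $Dh_1$ along this solution is $A_*$.

*Step 2: property (a).* At $\omega=0$, the curve $\mathcal C$ consists of equilibria for every $A$. Consider $A_*^{-1}J_0(t)$. Apart from the zero eigenvalue along $p'$, its eigenvalues are those of the product of the compressions of $A_*^{-1}$ and $J_0$ to the plane orthogonal to $p'$. Both factors have positive definite symmetric part, so the product has positive determinant. Its trace is
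$$\operatorname{tr}(A_*^{-1}J_0)=\operatorname{tr}\big((A_*^{-1})^sS_0\big)+\frac{4k^2\cos^22t}{1+k^2}>0 .$$
Both eigenvalues thus have positive real part, and $\mathcal C$ is normally attracting.

We use the theorem of Fenichel (1971, 1979). It says that a compact, normally attracting manifold of equilibria of a smooth family of vector fields persists for nearby parameter values. The continuation is invariant, locally unique and normally attracting, and it is $C^r$ jointly in the point and the parameters for any fixed $r$.

This gives invariant curves $P(t;A,\omega)$, parametrized by the polar angle, with $P(t;A,0)=p(t)$. The angular velocity on them vanishes at $\omega=0$, so it has the form $\omega\,\Omega(t;A,\omega)$ with $\Omega$ continuously differentiable. For $A=A_*$, uniqueness gives $P=p$ and $\Omega=1$. This proves (a) for small $\omega>0$.

*Step 3: property (b).* Invariance means that $\omega\Omega A\,\partial_tP=-h_1(P)$. Differentiating in $\omega$ at zero gives
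$$\Omega Ap'=A_*p'-J_0\,\partial_\omega P .$$
Multiply on the left by $p'^T$ and put $e=p'/\|p'\|$. We obtain $1/\Omega(t;A,0)=e^TAe$. The average
$$\bar J(A)=\langle Dh_1(P)/\Omega\rangle\big/\langle1/\Omega\rangle$$
is continuously differentiable in $(A,\omega)$, including at $\omega=0$. Its derivative in $A$ at $(A_*,0)$ is
$$\mathcal L(G)=\big\langle(J_0-A_*)\,e^TGe\big\rangle .$$

The map $\mathcal L$ annihilates the identity and all antisymmetric matrices. Modulo these, it sends a symmetric $G$ to $G'=\langle S_0\,e^TGe\rangle$. For a unit vector $v$, the number $v^TG'v$ is an average of $e^TGe$ with weight $v^TS_0v$. This weight has mean one and is positive for all but finitely many $t$.

The vectors $e(t)$ span $\mathbb R^3$. So if $G$ is not a multiple of $I$, then $v^TG'v$ lies strictly between the extreme eigenvalues of $G$. Thus $\mathcal L$ strictly decreases the norm $\lambda_{\max}-\lambda_{\min}$ on the finite-dimensional quotient space, and its spectral radius is less than one. By continuity, (b) holds for small $\omega>0$. Fix such an $\omega$.

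For $q>3$, use $(z,z')\mapsto(h(z),z')$. The new directions are attracting and the new blocks of $\bar J$ are constant. Hence (a) and (b) persist, with $\kappa$ and $\delta$ independent of $q$.

*Step 4: the trap.* We use a perturbed Lyapunov function (Kushner and Yin 2003). Let $\nu(z,A)\in\mathbb R^{q-1}$ be the displacement of $z$, in cylindrical coordinates, from the point of $\mathcal C_A$ with the same polar angle $t$.

By (a), there is a periodic positive definite form $V_1=\nu^TQ(t)\nu$ with $D_zV_1\,f\le-\rho V_1$ near $\mathcal O=\mathcal C\times\{A_*\}$. It satisfies $\|D_AV_1\|\le C\sqrt{V_1}$. By (b), there is a positive definite quadratic form $V_2$ in $A-A_*$ with $DV_2\,(\bar J(A)-A)\le-\rho V_2$ near $A_*$.

Let $\psi(z,A)$ be the time integral of $J-\bar J(A)$ along $\mathcal C_A$, from angle $0$ to angle $t(z)$. The integral over a full turn is zero, so $\psi$ is well defined and smooth. Moreover,
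$$D_z\psi\,f=J(z)-\bar J(A)+O(\sqrt{V_1}).$$
Put $\tau_n=\beta_n/\gamma_n$, which decreases to zero, and set
$$u_n=V_1(z,A)+V_2\big(A-\tau_n\psi(z,A)\big).$$
The left side of (6) is at most
$$-\rho\gamma_nV_1+C\beta_n\sqrt{V_1}-\rho\beta_nV_2(A)+O(\beta_n\tau_n).$$
We have $C\beta_n\sqrt{V_1}\le\frac12\rho\gamma_nV_1+O(\beta_n\tau_n)$, and $\gamma_n\ge2\beta_n$ for large $n$. This gives (6). Also $\sup|u_n-u_{n-1}|\le C(\tau_{n-1}-\tau_n)$, so Lemma 4 applies.

*Proof of the last two assertions.* In both examples the root is at the center of the cycle, so we first move it. Let $\chi$ be a smooth bump that equals one near the origin and vanishes near the cycle. Let $z^*$ be a small nonzero multiple of $e_1$, and replace $h(z)$ by $h(z)-\chi(z)h(z^*)$. The root is now $z^*$. The trap is unchanged, and the Jacobian changes by an arbitrarily small amount.

With normal noise, $(Z_m,A_m)$ has an everywhere positive conditional density given $\mathcal F_{m-1}$. It therefore falls in $\mathcal U'$ with positive probability. Taking $m$ large, the iteration remains in any prescribed neighborhood $\mathcal U$ of the trap with positive probability. This proves the assertion about $Z_n$.

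Let $\zeta\in\mathbb C$ denote the first two coordinates of $z$. On the trap, the corresponding coordinates of $f$ equal $i\omega'\zeta$, where $\omega'=\omega/c$ in (i) and $\omega'=\omega$ in (ii). Choose $\mathcal U$ so that the error in this relation is at most $\omega'\|z^*\|/2$. On a path that remains in $\mathcal U$, $(\zeta_n-\zeta_{n-1})/\gamma_n$ equals $i\omega'\zeta_{n-1}$, plus this error, plus a martingale difference of bounded conditional variance.

Average over $n\le N$. Summation by parts shows that the left side is $O(1/(N\gamma_N))\to0$. The martingale average tends to zero by F.2 and Kronecker's lemma. The first two coordinates of $Y_N$ thus have modulus at most $\|z^*\|/2+o(1)$, and $Y_N$ stays away from $z^*$. ∎

Theorems 1 and 2 together answer Q.1 and Q.2.

**Corollary 1** Fix gains satisfying C.4. The iteration (1) converges almost surely to $z^*$, for every function and noise satisfying C.1–C.3 and every starting pair, if and only if $q=1$, or $c=0$, or $q=2$ and $c=\infty$. In the other cases, for all sufficiently large $\kappa$,
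$$\frac1{2\sqrt\kappa}\le\delta^*\le\frac{6(1+2c)}{\sqrt{c\kappa}}\quad(q\ge2,\ 0<c<\infty),\qquad\qquad1\le\delta^*\le C\quad(q\ge3,\ c=\infty),$$
where $C$ is an absolute constant.

The decay in C.2 cannot be replaced by boundedness of the derivatives. To see this, take $q=2$, no noise, any $\beta_n$, and $\gamma_n=n^{-\alpha}$ with $\alpha<1$. Let $h_0(z)=e^{i\pi/3}z$, and let $A_0$ be multiplication by $e^{-i\pi/3}$. The points $z_n=(1-\gamma_ne^{2\pi i/3})z_{n-1}$ tend to infinity, and their moduli are at least $3$ apart if $|z_0|$ is large.

Apply Lemma 3 at the origin with $h_1(z)=A_0z$, and add to $h_0$ a translate of the resulting correction at each $z_n$. The new function satisfies C.1 and has bounded derivatives of every positive order. It also has $h(z_n)=h_0(z_n)$ and $J(z_n)=A_0$. From $Z_0=z_0$, the iteration follows the divergent sequence $z_n$.

### 2.4 Weak Convergence of the Averaged Iterates

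We turn to Q.3. The argument is that of Polyak and Juditsky (1992), supplemented by a rate for $A_n$, much as in Boyer and Godichon-Baggioni (2023).

**Theorem 3** Let C.1–C.3 hold with $\gamma_n=\gamma n^{-\alpha}$ and $\beta_n=n^{-\beta}$, where $1/2<\alpha<1$ and $1/2<\beta\le1$. Suppose that

(a) $\mathbb E_{n-1}\varepsilon_n\varepsilon_n^T=\Gamma(Z_{n-1})$ with $\Gamma$ continuous at $z^*$, and $\mathbb E_{n-1}\|\varepsilon_n\|^3\le M(1+\|Z_{n-1}\|^3)$;

(b) $b_n^2+\beta_nv_n=O(n^{-\nu})$ for some $\nu>1-\alpha$.

Then, in each case of Theorem 1, and in particular whenever $\beta<\alpha$, we have $Z_n-z^*=O_p(\sqrt{\gamma_n})$ and
$$\sqrt n\,(Y_n-z^*)\xrightarrow{D}N\big(0,\,H^{-1}\Gamma(z^*)H^{-T}\big).$$

*Proof.* Take $z^*=0$ and, without loss of generality, $\nu<1/2$. Put $G_n=A_n-H$. Choose $r>0$ so that, when $\|z\|+\|A-H\|\le r$, the matrix $A$ is invertible, $z^TA^{-1}h(z)\ge\|z\|^2/2$, and
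$$A^{-1}h(z)=z+O\big(\|z\|^2+\|A-H\|\|z\|\big).$$
Let $I_n$ be the indicator that $\|Z_k\|+\|G_k\|\le r$ for all $m\le k\le n$. By Theorem 1, the event $\Lambda_m=\{I_n=1\text{ for all }n\ge m\}$ has probability tending to one as $m\to\infty$.

For large fixed $m$, the numbers $x_n=\mathbb E[\|Z_n\|^2I_n]$ and $y_n=\mathbb E[\|G_n\|_F^2I_n]$ satisfy
$$x_n\le(1-\gamma_n)x_{n-1}+C\gamma_n^2,\qquad y_n\le(1-\beta_n)y_{n-1}+C\beta_n(x_{n-1}+b_n^2+\beta_nv_n).$$
Induction gives $x_n=O(n^{-\alpha})$ and $y_n=O(n^{-\nu})$. The first bound proves the claim about $Z_n$.

On $\Lambda_m$, for $n>m$,
$$Z_{n-1}=\frac{Z_{n-1}-Z_n}{\gamma_n}-A_{n-1}^{-1}\varepsilon_n+O\big(\|Z_{n-1}\|^2+\|G_{n-1}\|\|Z_{n-1}\|\big).$$
Sum over $m<n\le N$ and take $L^1$ norms on $\Lambda_m$. Summation by parts bounds the contribution of the first term by $O(N^{\alpha/2})$. The last term contributes $O(N^{1-(\alpha+\nu)/2})$. Both are $o(\sqrt N)$.

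Finally, consider the martingale differences $A_{n-1}^{-1}\varepsilon_n1\{\|Z_{n-1}\|+\|G_{n-1}\|\le r\}$. Almost surely they equal $A_{n-1}^{-1}\varepsilon_n$ for all large $n$. Their third moments are bounded, and their conditional covariances tend to $H^{-1}\Gamma(0)H^{-T}$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) completes the proof. ∎

Condition (b) is automatic for unbiased Jacobian estimates of bounded variance. The theorem does not conflict with the tightness example of An and Huo (2026), in which the preconditioners are prescribed separately from the iterates.

## 3 CONCLUDING REMARKS

Estimated Jacobians can destroy the global convergence that plain SA enjoys on strongly monotone problems. Within the class C.1–C.4, the running mean carries a general guarantee only for $q=1$ when the steps are of order $1/n$, and only for $q\le2$ when they are of order $n^{-\alpha}$ with $\alpha<1$. For $q\ge3$, the separation of timescales used in Zap methods is necessary as well as sufficient for such a guarantee. Under the conditions of Theorem 3, any choice $1/2<\beta<\alpha<1$ combines global convergence with the Polyak–Ruppert limit, with no assumption on the search direction.

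Our counterexamples are constructed for the purpose, and we have not estimated the probability of reaching a trap from a given starting point. The constants in Corollary 1 are not claimed to be sharp. We also do not know whether the same table holds for the smaller class of convex–concave saddle-point problems.
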